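# Fitted Q-Iteration with Neural Networks Does Not Need Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted Q-iteration (FQI) estimates the optimal value function $Q^*$ of a Markov decision process by repeated least-squares regression. It can diverge even when the regression class contains $Q^*$ and the data cover every state. Its standard analyses therefore assume Bellman completeness: the class must approximate the Bellman backup of each of its members.

We show that this assumption can be dropped for ReLU networks with a penalty on size. If $Q^*$ has a network of size $k$ and the data satisfy pushforward concentrability, then FQI finds an $\varepsilon$-optimal policy from $\tilde O(k/\varepsilon^2)$ samples, up to factors polynomial in the horizon and the coverage coefficient. The backups may be arbitrarily complicated, and the coverage coefficient does not multiply the approximation error. With polynomially more samples, it suffices that the optimal policy and its state values have small networks. Without the penalty, FQI converges at all but a bounded number of network sizes. This bound is exponential in a power of the coverage coefficient, and we show that exponentially many sizes can fail.

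## 1 Introduction

In offline reinforcement learning, we are given transitions from an unknown Markov decision process (MDP) and must find a good policy. The MDP has a finite but arbitrarily large state set $\mathcal S$, a finite action set $\mathcal A$, transition kernel $P$, initial distribution $p_0$ and discount factor $\gamma\in[0,1)$. We write $\mathcal X=\mathcal S\times\mathcal A$ and $H=1/(1-\gamma)$. Rewards lie in $[0,1-\gamma]$, so every policy $\pi$ has expected return $J(\pi)\in[0,1]$.

For $f:\mathcal X\to[0,1]$, let $V_f(s)=\max_a f(s,a)$ and let $\pi_f$ be a policy attaining the maximum. The *Bellman backup* of $f$ is $\mathcal Tf(x)=\mathbb E[r+\gamma V_f(s')\mid x]$. The fixed point of $\mathcal T$ is $Q^*$. We write $V^*=V_{Q^*}$, and $\pi^*=\pi_{Q^*}$ is an optimal policy.

The data are $m$ independent transitions $(x_i,r_i,s_i')$, with $x_i$ drawn from a distribution $\mu$. For a current estimate $e$, define the squared loss
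$$\hat L_e(f)=\frac1m\sum_{i=1}^m\bigl(f(x_i)-r_i-\gamma V_e(s_i')\bigr)^2 .$$
*Fitted Q-iteration* takes $f_{t+1}$ to minimize $\hat L_{f_t}$ over a class of functions (Gordon, 1995; Ernst et al., 2005). With neural networks as the class (Riedmiller, 2005), it is the template for deep Q-learning (Mnih et al., 2015).

Any guarantee requires $\mu$ to cover the states that matter. We use the following condition.

**Definition 1.1** (Pushforward concentrability; Xie and Jiang, 2021). The distribution $\mu$ has pushforward concentrability $C\ge1$ if $P(s'\mid x)\le C\mu(s',a')$ and $p_0(s')\le C\mu(s',a')$ for all $x,s',a'$.

### 1.1 Fitted Q-Iteration and Bellman Completeness

In supervised learning, least squares succeeds when the class contains the target. The analogous assumption here is *realizability*: the class contains $Q^*$. It does not suffice for FQI. Tsitsiklis and Van Roy (1996) gave an MDP with two states and a realizable linear class on which FQI diverges with unlimited data.

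The standard analyses therefore assume *Bellman completeness*, meaning that $\mathcal Tf$ is close to the class whenever $f$ belongs to it (Munos and Szepesvári, 2008; Chen and Jiang, 2019). Analyses for neural networks obtain it by assuming that backups are smooth (Fan et al., 2020). Completeness is a demand on the dynamics. A constant reward, for example, gives a constant $Q^*$ however complicated the backups are.

In experiments with large networks, outright divergence is nevertheless uncommon (van Hasselt et al., 2018; Fu et al., 2019). This gap raises the following question.

**Question 1: Does FQI over neural networks converge if we assume only coverage and a small network for $Q^*$?**

We ask for network sizes and sample sizes independent of $|\mathcal S|$, so networks large enough to tabulate every backup do not give an answer. Three earlier results bear on the question.

- FQI is stable when the fitting step is non-expansive in the supremum norm, as it is for local averaging (Gordon, 1995). Least squares over networks does not have this property.
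- With realizability and ordinary concentrability, which is weaker than Definition 1.1, no algorithm has sample complexity independent of $|\mathcal S|$ (Foster et al., 2022).
- With realizability and Definition 1.1, the BVFT algorithm of Xie and Jiang (2021) succeeds. It replaces iterated regression with a tournament over all pairs of candidate functions.

Thus the data contain enough information under Definition 1.1. The question is whether FQI extracts it.

### 1.2 Our Contribution: Convergence from Realizability

We answer Question 1 positively. The size $|f|$ of a ReLU network is its number of edges. Let $\mathcal N$ be the set of networks with $d$ input features, weights of precision $b$, and values in $[0,1]$. Let $\mathcal N_k$ contain those of size at most $k$ (see Section 2). *Penalized FQI* starts from $f_0=0$ and takes
$$f_{t+1}\in\arg\min_{f\in\mathcal N}\ \hat L_{f_t}(f)+\lambda|f|,$$
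using the same data in every round.

Throughout, $\delta$ is a failure probability and $\Lambda=\Theta\bigl(b+\log((m+d)/\delta)\bigr)$. Except in Appendix B, $\mu$ has pushforward concentrability $C$. We measure errors under the worst initial or next-state distribution:
$$\|u\|_P=\max_{p\in\{p_0\}\cup\{P(\cdot\mid x):\,x\in\mathcal X\}}\ \mathbb E_{s\sim p}\max_a|u(s,a)| .$$

**Theorem 1.2.** *Let $b\ge\log_2m$ and $\lambda=14400\,CH^2\Lambda/m$. With probability at least $1-\delta$, the following holds for all $k\ge1$, all $g\in\mathcal N_k$ and all $t\ge0$. Writing $\varepsilon_0=\|g-Q^*\|_\infty$, penalized FQI satisfies*
$$\|f_t-Q^*\|_P\le e^{-t/(2H)}+4H\varepsilon_0+O\Bigl(CH^2\sqrt{k\Lambda/m}\Bigr),$$
*and $J(\pi^*)-J(\pi_{f_t})$ is at most $2H$ times this bound.*

Hence $O(C^2H^6k\Lambda/\varepsilon^2)$ samples give a policy within $8H^2\varepsilon_0+\varepsilon$ of optimal, and the algorithm need not know $k$. For comparison, the guarantee for BVFT on the class $\mathcal N_k$ uses $\tilde O(C^2H^8k\Lambda/\varepsilon^4)$ samples and has error $O(\sqrt C\,H^2\varepsilon_0)+\varepsilon$.

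The theorem concerns global minimizers of the regression objective. It makes no claim about finding them efficiently.

**A Generalization.** FQI can succeed even when $Q^*$ is far from every small network. It is enough that small networks bracket $Q^*$ and agree about the value of the best action.

**Theorem 1.3.** *Suppose $g^-,g^+\in\mathcal N_k$, with $k\ge 1$, satisfy $g^-\le Q^*\le g^+$ and $V_{g^+}-V_{g^-}\le\varepsilon_0$. Let $\varepsilon\in(0,1]$ and $b\ge\log_2m$. There is an absolute constant $c_0$ such that, if $m\ge c_0C^6H^8k\Lambda/\varepsilon^6$, then for a suitable $\lambda=\Theta(\sqrt{\Lambda/(km)})$, with probability at least $1-\delta$, penalized FQI satisfies*
$$J(\pi^*)-J(\pi_{f_t})\le28\,CH^2\varepsilon_0+\varepsilon\qquad\text{for all }t\ge H\ln(c_0CH/\varepsilon).$$

For example, suppose $V^*$ and the indicator $\mathbf 1[a=\pi^*(s)]$ have small networks. Then the hypothesis holds with $\varepsilon_0=0$ for
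$$g^+(s,a)=V^*(s),\qquad g^-(s,a)=\mathrm{ReLU}\bigl(V^*(s)+\mathbf 1[a=\pi^*(s)]-1\bigr).$$
The values of the other actions are unrestricted.

For evaluating a fixed policy, Appendix B gives two further guarantees. They use neither completeness nor Definition 1.1.

**Proof Sketch.** Suppose the regression target $h=\mathcal Tf_t$ lies within $\tau$ of a small network $g$ everywhere. The fit $f$ may approximate $h$ poorly, but it cannot stray far outside the band $[g-\tau,g+\tau]$. Clamping $f$ to the band would lower the loss, and the clamp costs only $O(|g|)$ additional edges, whatever the size of $f$.

So $f$ lies in the band up to a remainder that is small in $L^2(\mu)$. Coverage makes the effect of that remainder uniformly small in the next backup, while discounting shrinks the band by a factor $\gamma$. The clamp appears only in the analysis.

A uniform bound on the sizes of the iterates would now give the rate $m^{-1/4}$. To obtain $m^{-1/2}$, we show that the size of an iterate is controlled by the square of the current error, and we bound size and error in a single induction.

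### 1.3 Networks of Fixed Size and a Lower Bound

The penalty can be removed for most sizes.

**Theorem 1.4.** *Let $g\in\mathcal N_k$ with $k\ge1$, let $\varepsilon_0=\|g-Q^*\|_\infty$ and $\varepsilon\in(0,1]$, and assume $2^b\ge4H\sqrt C/\varepsilon$. For all but $k\exp(\tilde O(C^3H^4/\varepsilon^4))$ sizes $n$, the following holds. If $m\ge4608(n+1)\Lambda C^2H^4/\varepsilon^4$, then with probability at least $1-\delta$, unpenalized FQI over $\mathcal N_n$, started from any $f_0\in\mathcal N_n$, satisfies*
$$\|f_t-Q^*\|_P\le\gamma^t+2H\varepsilon_0+\varepsilon\qquad\text{for all }t.$$
*The same holds with infinite data, that is, when $f_{t+1}$ minimizes $\mathbb E_\mu(f-\mathcal Tf_t)^2$.*

The number of exceptions is large, although independent of the number of states. It cannot be made polynomial.

**Theorem 1.5.** *For every positive multiple $C$ of $4$ and every $b\ge2$, there is an MDP with $\gamma=0.9$, $Q^*\equiv1/2$ and pushforward concentrability $C$ with the following property. For $\lfloor e^{C/64}\rfloor$ sizes $n$, unpenalized FQI over $\mathcal N_n$ with infinite data has a fixed point $f$ with $|f-Q^*|\ge1/4$ everywhere.*

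### 1.4 Related Work

The closest result is BVFT (Xie and Jiang, 2021). It aggregates states by the level sets of two candidate functions, and uses the fact that the resulting projection preserves $Q^*$ when one candidate is $Q^*$.

Amortila et al. (2024) show that least squares over a general class can amplify approximation error under covariate shift. They avoid this with a minimax objective restricted to points where two candidates differ by more than a threshold. Their applications to reinforcement learning assume approximate completeness. Our clamp acts on the same kind of set, but it leaves the objective unchanged. For linear classes, Maran and Szepesvári (2025) describe the amplification through the Lebesgue constant.

Perdomo et al. (2023) characterize when linear fitted evaluation is stable, and Zanette (2023) bounds the error in terms of a measure of incompleteness. Van der Laan and Kallus (2025) and Li and Jiang (2026) study policy evaluation with reweighted data.

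We use a technique of Błasiok et al. (2024). They observe that post-processing a network has an additive cost in size. They deduce that a loss minimizer cannot be improved much by small post-processings, either under a size penalty or at all but a few sizes, and hence is multicalibrated in the sense of Hébert-Johnson et al. (2018). Lemmas 3.4 and 3.5 and the count (7) are versions of their arguments. Their results concern one fixed regression problem. In FQI, the targets depend on the earlier fits and on the network size.

### 1.5 Paper Organization

Section 2 fixes notation. Section 3 proves Theorems 1.2–1.4, and Section 4 proves Theorem 1.5. Section 5 discusses limitations. The appendices contain a concentration bound and the results on policy evaluation.

## 2 Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. A function of the state is viewed as a function on $\mathcal X$ that ignores the action.

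Each distribution $p$ in the definition of $\|\cdot\|_P$ satisfies $\mathbb E_p\max_a|u|\le\sum_{s,a}p(s)|u(s,a)|\le C\,\mathbb E_\mu|u|$. Applying this to $u$ and to $u^2$ gives
$$\|u\|_P\le C\,\mathbb E_\mu|u|,\qquad\|u\|_P\le\sqrt C\,\|u\|.\tag{1}$$
From the definition of $\mathcal T$,
$$\|\mathcal Tf-Q^*\|_\infty\le\gamma\|V_f-V^*\|_P\le\gamma\|f-Q^*\|_P.\tag{2}$$
For a deterministic policy $\pi$, let $A_\pi(s)=V^*(s)-Q^*(s,\pi(s))$. The performance difference identity (Kakade and Langford, 2002) states that $J(\pi^*)-J(\pi)=\sum_{j\ge0}\gamma^j\,\mathbb E_\pi A_\pi(s_j)$. The law of each $s_j$ is $p_0$ or a mixture of next-state distributions, so
$$J(\pi^*)-J(\pi)\le H\|A_\pi\|_P.\tag{3}$$

**Networks.** Each $x\in\mathcal X$ has a feature vector in $\mathbb R^d$, which serves as the input. A network is a directed acyclic graph of any depth. Each hidden node applies $\mathrm{ReLU}(z)=\max(z,0)$ to an affine function of its predecessors, and the output node is affine. Hidden nodes with no path to the output are deleted. Weights and biases are multiples of $2^{-b}$ of magnitude at most $2^b$, where $b\ge2$. We write
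$$\mathrm{clip}(z)=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$$
for the projection onto $[0,1]$.

A *$K$-edit* of $f\in\mathcal N$ is a function $f':\mathcal X\to[0,1]$ of the form $f'(x)=\psi(x,f(x))$, where $\psi$ is a network of size at most $K$. Since $f\ge0$, its output node can be made a hidden node without changing its value. Hence $f'\in\mathcal N_{|f|+K}$.

**Concentration.** A network of size $n$ has at most $n+1$ non-input nodes. Listing its edges, weights and biases shows that for $n\le2m$ there are at most $\exp\bigl(O((n+1)(b+\log(m+d)))\bigr)$ such networks. We fix the constant in $\Lambda\ge1$ so that
$$\sum_{f\in\mathcal N_{2m}}e^{-\Lambda(|f|+1)}\le\delta,$$
and we put $\nu=6\Lambda/m$. The next lemma is proved in Appendix A.

**Lemma 2.1.** *With probability at least $1-\delta$, for all $e,f,f'\in\mathcal N_{2m}$,*
$$\|f-\mathcal Te\|^2-\|f'-\mathcal Te\|^2\le\hat L_e(f)-\hat L_e(f')+\min\Bigl\{\tfrac12\|f-f'\|^2+z,\ 2\sqrt z\Bigr\},$$
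*where $z=\nu(|e|+|f|+|f'|+3)$.*

We work on this event from now on.

## 3 Convergence from Loss Minimization

Fix $k\ge1$ and let $K=2k+14$. We first isolate the property of a regression fit that drives convergence.

**Definition 3.1.** Let $h:\mathcal X\to[0,1]$ and $\beta\ge2^{1-b}$. A network $f\in\mathcal N$ is *$\beta$-locally optimal for $h$* if every $K$-edit $f'$ of $f$ satisfies
$$\|f-h\|^2\le\|f'-h\|^2+\tfrac12\|f-f'\|^2+\beta^2 .$$

The definition does not require $\|f-h\|$ to be small.

**Lemma 3.2** (Comparison principle). *Let $f$ be $\beta$-locally optimal for $h$. Let $g^-\le g^+$ belong to $\mathcal N_k$, and let $\tau\ge0$ satisfy $g^--\tau\le h\le g^++\tau$. Then there is a function $u\ge0$ with $\|u\|\le2\beta$ such that*
$$g^--\tau-u\ \le\ f\ \le\ g^++\tau+u .$$

*Proof.* If $\tau\ge1$, take $u=0$. Otherwise round $\tau$ up to a multiple $\tau'$ of $2^{-b}$, and set
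$$f'=f-\mathrm{ReLU}(f-g^+-\tau')+\mathrm{ReLU}(g^--\tau'-f).$$
At each point, $f'$ is the projection of $f$ onto $[g^--\tau',g^++\tau']$. It takes values in $[0,1]$ and uses at most $2k+7$ new edges, so it is a $K$-edit.

The interval contains $h$, so $(f-h)^2\ge(f'-h)^2+(f-f')^2$ pointwise. Local optimality then gives $\frac12\|f-f'\|^2\le\beta^2$. Take $u=|f-f'|+2^{-b}$, whose norm is at most $\sqrt2\beta+\beta/2\le2\beta$. ∎

**Lemma 3.3** (One round). *Let $g\in\mathcal N_k$, $\varepsilon_0=\|g-Q^*\|_\infty$ and $\Delta_t=\|f_t-Q^*\|_P$. If $f_{t+1}$ is $\beta$-locally optimal for $\mathcal Tf_t$, then*
$$\Delta_{t+1}\le\gamma\Delta_t+2\varepsilon_0+2\sqrt C\beta .$$

*Proof.* By (2), $|\mathcal Tf_t-g|\le\tau:=\gamma\Delta_t+\varepsilon_0$. Lemma 3.2 with $g^-=g^+=g$ gives $|f_{t+1}-Q^*|\le\tau+\varepsilon_0+u$. By (1), $\|u\|_P\le2\sqrt C\beta$. ∎

### 3.1 Regularization

The size penalty makes every iterate locally optimal.

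**Lemma 3.4.** *Assume $b\ge\log_2m$, $\lambda\ge8\nu$ and $\lambda K\le1$. In penalized FQI, $|f_t|\le1/\lambda$ for all $t$, and $f_{t+1}$ is $\beta_t$-locally optimal for $\mathcal Tf_t$, where*
$$\beta_t^2=2\lambda K+\nu\bigl(|f_t|+2|f_{t+1}|\bigr).\tag{4}$$

*Proof.* The zero network has size $0$ and loss at most $1$, so $|f_t|\le1/\lambda\le m$. Since also $K\le m$, every $K$-edit $f'$ of $f_{t+1}$ lies in $\mathcal N_{2m}$. Optimality of $f_{t+1}$ gives $\hat L_{f_t}(f_{t+1})-\hat L_{f_t}(f')\le\lambda K$.

Now apply the first bound of Lemma 2.1, using $|f'|\le|f_{t+1}|+K$ and $\nu(K+3)\le\lambda K$. Finally, $\beta_t^2\ge4/m$, so $\beta_t\ge2^{1-b}$. ∎

*Proof of Theorem 1.2.* Here $\lambda=2400\,CH^2\nu$. Let $\Delta_t=\|f_t-Q^*\|_P$ and define
$$\rho=1-\frac1{2H},\qquad B=2\varepsilon_0+3\sqrt{C\lambda K},\qquad D_t=\rho^t+2HB .$$
Note that $D_{t+1}=\rho D_t+B\ge D_t/2$. We show that $\Delta_t\le D_t$, which gives the first claim. If $\lambda K>1$ this is trivial, so assume $\lambda K\le1$.

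We first bound the size of $f=f_{t+1}$. Let $h=\mathcal Tf_t$ and $\tau=\gamma\Delta_t+\varepsilon_0$, so that $\|g-h\|\le\tau$. Comparing $f$ with $g$ and applying Lemma 2.1,
$$\begin{aligned}\lambda|f|&\le\lambda k+\hat L_{f_t}(g)-\hat L_{f_t}(f)\\&\le\lambda k+\|g-h\|^2-\|f-h\|^2+\tfrac12\|f-g\|^2+\nu(|f_t|+|f|+k+3)\\&\le\lambda K+2\tau^2+\nu(|f_t|+|f|+K).\end{aligned}$$
The last step uses $\frac12\|f-g\|^2\le\|f-h\|^2+\|g-h\|^2$. Since $\nu\le\lambda/8$,
$$7\lambda|f_{t+1}|\le9\lambda K+16\tau^2+\lambda|f_t|.\tag{5}$$

We now prove by induction that
$$\Delta_t\le D_t\qquad\text{and}\qquad\lambda|f_t|\le100D_t^2.\tag{6}$$
Both hold at $t=0$. Suppose they hold at $t$. Then $\tau\le2D_t$ and $\lambda K\le D_t^2$, so (5) gives
$$\lambda|f_{t+1}|\le\tfrac{9+64+100}{7}D_t^2\le25D_t^2\le100D_{t+1}^2 .$$
By (4), $\beta_t^2\le2\lambda K+150(\nu/\lambda)D_t^2$. Our choice of $\lambda$ therefore gives
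$$2\sqrt C\beta_t\le3\sqrt{C\lambda K}+\frac{D_t}{2H}.$$
Lemma 3.3 now yields $\Delta_{t+1}\le(\gamma+\frac1{2H})D_t+B=D_{t+1}$, which proves (6).

For the policy, $A_{\pi_f}(s)\le2\max_a|f(s,a)-Q^*(s,a)|$ for every $f$. The second claim follows from (3). ∎

### 3.2 Brackets

Under the hypothesis of Theorem 1.3, the comparison principle still controls $V_{f_t}$. It does not prevent a bad action from receiving a high estimate. For this we need the following form of multicalibration.

**Lemma 3.5.** *Let $f$ be $\beta$-locally optimal for $h$, with $\beta\le1$. Let $c=c_1-c_2$, where $c_1,c_2:\mathcal X\to[0,1]$ are computed from $(x,f(x))$ by networks of total size at most $K-8$. Then*
$$|\langle c,f-h\rangle|\le2\beta\max(\|c\|,\beta).$$

*Proof.* Let $\sigma=\max(\|c\|,\beta)\le1$, and let $\eta$ be the power of two in $(\beta/(2\sigma),\beta/\sigma]$. Then $2^{-b}\le\eta\le1$, so $f'=\mathrm{clip}(f-\eta c_1+\eta c_2)$ is a $K$-edit. Pointwise, $|f'-h|\le|f-\eta c-h|$ and $|f'-f|\le\eta|c|$. Local optimality gives
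$$2\eta\langle c,f-h\rangle\le\tfrac32\eta^2\sigma^2+\beta^2 .$$
Hence $\langle c,f-h\rangle\le\frac34\beta\sigma+\beta\sigma$. Exchanging $c_1$ and $c_2$ handles the other sign. ∎

**Proposition 3.6.** *Let $g^\pm$ be as in Theorem 1.3, and suppose each $f_{t+1}$ is $\beta$-locally optimal for $\mathcal Tf_t$, with $\beta\le1$. Put $D_t=\gamma^t+H(\varepsilon_0+2\sqrt C\beta)$. Then for $t\ge1$,*
$$\|V_{f_t}-V^*\|_P\le D_t,\qquad J(\pi^*)-J(\pi_{f_t})\le28\,CH\bigl(D_t+\beta^{2/3}\bigr).$$

*Proof.* The first bound is trivial at $t=0$. Suppose it holds at $t-1$, and write $f=f_t$, $h=\mathcal Tf_{t-1}$ and $\tau=\gamma D_{t-1}$. By (2), $|h-Q^*|\le\tau$, so Lemma 3.2 applies. With $U(s)=\max_au(s,a)$, it gives
$$V_{g^-}-\tau-U\le V_f\le V_{g^+}+\tau+U .$$
Since $V_{g^-}\le V^*\le V_{g^+}$, we get $|V_f-V^*|\le\tau+\varepsilon_0+U$. By (1),
$$\|V_f-V^*\|_P\le\tau+\varepsilon_0+2\sqrt C\beta=D_t .$$

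For the second bound we may assume $D_t+\beta^{2/3}\le1$. Let $\omega$ be the least power of two that is at least $D_t+\beta^{2/3}$. Then $\tau+\varepsilon_0\le\omega$, $\beta\le\omega\le1$ and $\beta^2\le\omega^3$. Define
$$G=g^+-Q^*\ge0,\qquad c=\mathrm{clip}\bigl((f-g^+)/\omega+3\bigr).$$
The function $c$ is computed from $(x,f(x))$ with at most $k+6$ edges. Where $c>0$ we have $g^+<f+3\omega$, and so $G\le f-h+3\omega+\tau$. By Lemma 3.5,
$$\mathbb E_\mu[cG]\le2\beta+3\omega+\tau\le6\omega .$$

Consider a state $s$ with $U(s)\le\omega$, and let $a=\pi_f(s)$. Then
$$f(s,a)=V_f(s)\ge V_{g^-}(s)-\tau-\omega\ge g^+(s,a)-2\omega,$$
so $c(s,a)=1$. Also $V^*(s)\le f(s,a)+2\omega\le g^+(s,a)+4\omega$. Thus $A_{\pi_f}(s)\le4\omega+(cG)(s,a)$. At every state, therefore,
$$A_{\pi_f}(s)\le4\omega+\max_a(cG)(s,a)+U(s)^2/\omega^2 .$$
By (1), $\|A_{\pi_f}\|_P\le4\omega+6C\omega+4C\beta^2/\omega^2\le14C\omega$. Now use (3) and $\omega\le2(D_t+\beta^{2/3})$. ∎

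*Proof of Theorem 1.3.* Take $\lambda=\sqrt{\nu/K}$. For large $c_0$ we have $\nu K\le1/64$, so Lemma 3.4 applies. It shows that every iterate is $\beta$-locally optimal with
$$\beta^2=2\lambda K+3\nu/\lambda=5\sqrt{\nu K}\le1 .$$
The bound on $m$ gives $\beta=O\bigl(c_0^{-1/4}\varepsilon^{3/2}C^{-3/2}H^{-2}\bigr)$. For large $c_0$ and $t$ as stated, $28CH(\gamma^t+2H\sqrt C\beta+\beta^{2/3})\le\varepsilon$. Proposition 3.6 completes the proof. ∎

### 3.3 Networks of Fixed Size

Without a penalty, a minimizer may have no room for the clamp. For one target this matters at only a few sizes, but the targets of FQI change with the size. We handle this by covering the set of all possible targets.

**Lemma 3.7.** *For $\theta\in(0,1]$, the set $\mathcal H=\{\mathcal Tf:f\in\mathcal N\}$ contains a $\theta$-net in $L^2(\mu)$ with at most $(1+8/\theta)^{16C/\theta^2}$ elements.*

*Proof.* Let $\mu_{\mathcal S}$ be the state marginal of $\mu$, and view $P$ as an operator from $L^2(\mu_{\mathcal S})$ to $L^2(\mu)$. Its squared Hilbert–Schmidt norm is
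$$\sum_x\mu(x)\sum_{s'}\frac{P(s'\mid x)^2}{\mu_{\mathcal S}(s')}\le C .$$
So at most $16C/\theta^2$ singular values exceed $\theta/4$. Let $E$ be the span of their left singular vectors.

For $V:\mathcal S\to[0,1]$, both $V$ and $PV$ have norm at most $1$. Hence $PV$ lies within $\theta/4$ of the unit ball of $E$. That ball has a $\theta/4$-net with at most $(1+8/\theta)^{\dim E}$ elements.

Since $\mathcal Tf=\mathbb E[r\mid\cdot\,]+\gamma PV_f$, the same number of balls of radius $\theta/2$ cover $\mathcal H$. Choose one element of $\mathcal H$ from each ball that meets it. ∎

*Proof of Theorem 1.4.* Let $\beta=\varepsilon/(2H\sqrt C)\ge2^{1-b}$, and define $\mathrm{OPT}_n(h)=\min_{f\in\mathcal N_n}\|f-h\|^2$. For fixed $h\in\mathcal H$, this sequence is non-increasing and lies in $[0,1]$. Telescoping gives
$$\sum_{n\ge0}\bigl(\mathrm{OPT}_n(h)-\mathrm{OPT}_{n+K}(h)\bigr)\le K.\tag{7}$$
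So at most $4K/\beta^2$ terms exceed $\beta^2/4$.

Take the net of Lemma 3.7 with $\theta=\beta^2/16$. Discard every $n$ whose term exceeds $\beta^2/4$ for some $h$ in the net. This discards at most $K\exp\bigl(O(C\beta^{-4}\log(2/\beta))\bigr)$ sizes, as claimed. Each $\mathrm{OPT}_n$ is $2$-Lipschitz on $\mathcal H$, so every remaining $n$ satisfies
$$\mathrm{OPT}_n(h)\le\mathrm{OPT}_{n+K}(h)+\beta^2/2\qquad\text{for all }h\in\mathcal H .$$

Fix such an $n$, and let $h=\mathcal Tf_t$. The bound on $m$ gives $n\le2m$ and $2\sqrt{3\nu(n+1)}\le\beta^2/2$. By the second bound of Lemma 2.1, or trivially with infinite data,
$$\|f_{t+1}-h\|^2\le\mathrm{OPT}_n(h)+\beta^2/2\le\mathrm{OPT}_{n+K}(h)+\beta^2 .$$
Every $K$-edit of $f_{t+1}$ lies in $\mathcal N_{n+K}$, so $f_{t+1}$ is $\beta$-locally optimal for $h$. Iterating Lemma 3.3 gives $\Delta_t\le\gamma^t+2H\varepsilon_0+2H\sqrt C\beta$, which is the claim. ∎

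## 4 A Lower Bound

We prove Theorem 1.5 by placing many copies of the example of Tsitsiklis and Van Roy (1996) in one MDP. The feature for the $n$-th copy is split into $n$ additive shares. A network of size $n$ must spend all its edges to read this feature, and it is then forced to be affine.

*Proof of Theorem 1.5.* Let $D=C/4$, $N=\lfloor e^{D/16}\rfloor$ and $I=\{N+1,\dots,2N\}$. By Hoeffding's inequality, two random vectors in $\{\pm1\}^D$ have inner product exceeding $D/2$ in magnitude with probability at most $2e^{-D/8}$. A union bound gives vectors $v_n\in\{\pm1\}^D$, for $n\in I$, with $|v_n\cdot v_{n'}|\le D/2$ whenever $n\ne n'$.

**The MDP.** A state consists of a type $(j,y,\ell)\in[D]\times\{\pm1\}\times\{1,2\}$ and a feature vector. For $n\in I$, define
$$\sigma_n=y\,v_n(j),\qquad\phi_n=\tfrac12+\tfrac14\sigma_n\ell\in\{0,\tfrac14,\tfrac34,1\}.$$
Fix an integer $M>\max(40N,\,2^{b+2}+1)$. Given the type, the features form independent blocks, one block of length $n$ for each $n\in I$. The first $n-1$ coordinates of block $n$ are independent and uniform on $\{\frac14,\frac24,\dots,\frac M4\}$. The last coordinate makes the block sum to $\phi_n$.

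There is one action. Under $\mu=p_0$ the type is uniform. From type $(j,y,\ell)$ the process moves to type $(j,y,2)$ and draws fresh features. There are $4D$ types, so the pushforward concentrability is $C$. Every reward is $0.05$ and $\gamma=0.9$, so $Q^*\equiv1/2$.

Fix $n\in I$. Summing block $n$ computes $\phi_n$, so $\phi_n\in\mathcal N_n$. Its backup is $h=\mathcal T\phi_n=\frac12+0.45\,\sigma_n$, and
$$\|\phi_n-h\|^2=\tfrac12(0.2^2+0.05^2)<0.03 .$$
Since $|\phi_n-Q^*|\ge1/4$, it remains to show that $\phi_n$ is the unique function in $\mathcal N_n$ closest to $h$. Let $f\in\mathcal N_n$. Say that $f$ *reads* a block if every coordinate of the block has a path to the output.

**Case 1: $f$ reads block $n$.** All $n$ edges then start at coordinates $z_1,\dots,z_n$ of this block. No edge starts at a hidden node, so $f=w_0+\sum_iw_iz_i$.

For $i<n$, change $z_i$ from $1/4$ to $M/4$ and adjust $z_n$ to keep the sum fixed. This changes $f$ by $(w_i-w_n)(M-1)/4$. Since $f$ takes values in $[0,1]$ and the weights are multiples of $2^{-b}$, we must have $w_i=w_n$.

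Hence $f=\frac12+a+\frac14w\sigma_n\ell$ for some $a$ and $w$, and the range of $f$ forces $|w|\le1$. Its loss is
$$a^2+\tfrac12\bigl((w/4-0.45)^2+(w/2-0.45)^2\bigr).$$
This is strictly decreasing in $w$ for $w\le1.08$. The unique minimum is at $a=0$ and $w=1$, that is, at $f=\phi_n$.

**Case 2: $f$ does not read block $n$.** Any two blocks together have more than $2N$ coordinates. So $f$ reads at most one block, say $n'\ne n$.

Consider a block with one coordinate omitted. Its law given the type is within total variation $4/M$ of a law that does not depend on the type. If the last coordinate is omitted, there is no dependence at all. Otherwise, condition on the other uniform coordinates. The last coordinate is then uniform on $M$ consecutive grid points, and changing the type shifts it by at most four steps.

Apply this replacement to all unread blocks, and clip $f$ to $[0,1]$ on the new inputs. The loss changes by at most $4N/M<0.1$, and the output now depends on the type only through $\phi_{n'}$, if at all.

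The variable $\ell$ is independent of $(\sigma_n,\sigma_{n'})$, and $\mathbb E[\sigma_n\mid\sigma_{n'}]=(v_n\cdot v_{n'}/D)\,\sigma_{n'}$. Thus $\mathrm{Var}(\sigma_n\mid\phi_{n'})\ge3/4$, and
$$\|f-h\|^2\ge\tfrac34\cdot0.45^2-0.1>0.05>\|\phi_n-h\|^2 .\qquad∎$$

## 5 Discussion

Our results have three main limitations. First, they assume that each regression is solved globally, and we give no efficient method for doing so. Second, the clamp adds layers, so the argument does not cover networks of fixed depth. Third, pushforward concentrability is a strong condition, which excludes most deterministic systems with many states. By the lower bound of Foster et al. (2022), it cannot in general be replaced by ordinary concentrability.

Within these limits, the results identify a difference between linear classes and networks. In the classical counterexample, the regression overshoots its target and the class offers no way to remove the overshoot. A network can remove it at a small cost in size, and minimizing the squared loss gives it a reason to do so.

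**Future work.** We do not claim that our powers of $C$ and $H$ are optimal, or that the rate in Theorem 1.3 is. It would also be useful to know whether an analogue of Lemma 3.2 holds for networks trained by gradient descent with weight decay. Its conclusion can be tested in environments where $Q^*$ is known.

**Risks.** These theorems do not certify that a deep Q-learning system is stable. Such a system takes gradient steps, often uses a fixed architecture, and may have poor coverage. Theorem 1.5 shows that a fixed size can cause failure even with exact optimization and unlimited data.

## A Concentration

*Proof of Lemma 2.1.* The argument is the usual one for complexity regularization (Barron, 1991). Fix $e,f,f'$. Let $y=r+\gamma V_e(s')\in[0,1]$ and
$$Z=(f(x)-y)^2-(f'(x)-y)^2 .$$
Then $|Z|\le1$ and $\mathbb EZ^2\le4\|f-f'\|^2$. Since $\mathbb E[y\mid x]=\mathcal Te(x)$, we also have $\mathbb EZ=\|f-\mathcal Te\|^2-\|f'-\mathcal Te\|^2$.

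Put $\iota=\Lambda(|e|+|f|+|f'|+3)$, so that $z=6\iota/m$. By Bernstein's inequality, except with probability $e^{-\iota}$, the mean of $Z$ exceeds its sample mean by at most
$$\|f-f'\|\sqrt{8\iota/m}+\frac{4\iota}{3m}\le\|f-f'\|\sqrt{4z/3}+\frac z3 .$$
This is at most $\frac12\|f-f'\|^2+z$. It is also at most $2\sqrt z$ when $z\le1$. When $z>1$, the deviation is trivially at most $2\le2\sqrt z$. The failure probabilities sum over all triples to at most $\delta^3\le\delta$. ∎

## B Policy Evaluation without Pushforward Concentrability

Evaluating a fixed policy is the case of a single action, with state–action pairs playing the role of states. Then $P$ is a Markov chain on $\mathcal X$, $Q^*$ is the value function of the policy, and its return is $J=\mathbb E_{p_0}Q^*$.

Lemmas 2.1, 3.4 and 3.5 do not use Definition 1.1. As in the proof of Theorem 1.3, assume $b\ge\log_2m$ and $\nu K\le1/64$, and take $\lambda=\sqrt{\nu/K}$. With probability at least $1-\delta$, every iterate of penalized FQI is then $\beta$-locally optimal, where $\beta=\sqrt5(\nu K)^{1/4}\le1$.

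**Theorem B.1.** *On this event, the following hold for all $t\ge1$.*

*(a) If $\mu$ is stationary for $P$ and $\|g-Q^*\|\le\varepsilon_0$ for some $g\in\mathcal N_k$, then*
$$\|f_t-Q^*\|\le\gamma^t+2H(\varepsilon_0+\beta).$$

*(b) Let $\bar p=(1-\gamma)\sum_{j\ge0}\gamma^jp_0P^j$. If $\sum_x|\bar p(x)-Ww(x)\mu(x)|\le\varepsilon_0$ for some $w\in\mathcal N_k$ and $W>0$, then*
$$\Bigl|\frac1t\sum_{j<t}\mathbb E_{p_0}f_j-J\Bigr|\le H\Bigl(\frac1t+\varepsilon_0+2W\beta\Bigr).$$

Part (a) extends to networks the on-policy contraction known for linear classes (Tsitsiklis and Van Roy, 1997). Part (b) assumes nothing about $Q^*$, and the algorithm never estimates $w$. It combines the identity behind marginalized importance sampling (see Uehara et al., 2020) with the use of density ratios as calibration tests (Kim et al., 2022).

*Proof.* (a) Let $f=f_{t+1}$ and $h=\mathcal Tf_t$. We claim that $\|f-g\|\le\|h-g\|+2\beta$. This is clear if $\|f-g\|\le\beta$. Otherwise, Lemma 3.5 with $c=f-g$ gives
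$$\|f-g\|^2=\langle f-g,f-h\rangle+\langle f-g,h-g\rangle\le\bigl(2\beta+\|h-g\|\bigr)\|f-g\| .$$
By stationarity and Jensen's inequality, $\|h-Q^*\|\le\gamma\|f_t-Q^*\|$. Hence $\|f_{t+1}-Q^*\|\le\gamma\|f_t-Q^*\|+2\varepsilon_0+2\beta$, and iterating proves (a).

(b) For every $f$,
$$\mathbb E_{\bar p}[f-\mathcal Tf]=\mathbb E_{\bar p}[(I-\gamma P)(f-Q^*)]=(1-\gamma)(\mathbb E_{p_0}f-J).$$
Lemma 3.5 with $c=w$ gives $|\mathbb E_{\bar p}[f_{j+1}-\mathcal Tf_j]|\le\varepsilon_0+2W\beta$. Write $f_j-\mathcal Tf_j=(f_j-f_{j+1})+(f_{j+1}-\mathcal Tf_j)$ and average over $j<t$. The first terms telescope and contribute at most $1/t$ in magnitude, which proves (b). ∎
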